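\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}

\title{The Optimal Delay Exponent for Detecting Feedback Changes in Binomial AR(1) Time Series with a Hidden Baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of successes in a group is often driven both by its own past and by common influences that are not recorded. We replace the intercept of the logistic Binomial AR(1) model by an arbitrary hidden exogenous process, the baseline, and construct a sequential test for changes in the feedback and covariate coefficients. Its false alarm probability is at most $\alpha$ for every baseline. Suppose that the group has at least two members, that the baseline satisfies a non-saturation condition, and that the covariate is scalar and i.i.d., with a nonzero coefficient and a Lipschitz density bounded away from zero on a bounded interval. We prove that the optimal delay for a small feedback change $\delta$ at a late time $T$ is $\delta^{-2/\omega}\log(T/\alpha)$, up to powers of $\log(1/\delta)$, and that our test attains it. The local minimax estimation rate from $m$ observations is $m^{-\omega/2}$, up to logarithms. The exponent $\omega$ equals $1$ exactly when one additional success moves the next log odds by no more than the covariate can. Beyond this threshold, $\omega$ is a hitting probability of planar Brownian motion. If the intercept is in fact constant, the same test has the parametric delay $\delta^{-2}\log(T/\alpha)$, up to a constant, at all parameter values.
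\end{abstract}

\section{Introduction}
When a monitored time series starts to behave differently, there are two possible explanations. The mechanism that carries the past into the present may have changed, or the environment may have moved while the mechanism stayed the same. A run of high infection counts can reflect stronger contagion or a cold winter. A run of purchases can reflect word of mouth or an unrecorded change in the economy. The two explanations call for different actions, but they are hard to separate, because a persistent environment produces serial dependence just as feedback does.

Liu and Andrews \cite{LA} developed sequential change-point detection for a logistic Binomial AR(1) model with bounded i.i.d.\ exogenous variables. Their model has no hidden environment: the intercept is constant until the change, and the $n$ individuals are conditionally independent. To apply it to mortality data, they first remove the seasonal pattern and select six distant states. We ask what can be detected, and how quickly, without these requirements. We study the model
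\begin{equation}\label{model}
X_t\sim\Bin\big(n,\sigma(U_t+\varphi X_{t-1}+\gamma W_t)\big),\qquad \sigma(z)=\frac1{1+e^{-z}},
\end{equation}
where $W_t$ is an observed i.i.d.\ scalar covariate and the \emph{baseline} $U_t$ is an unobserved exogenous sequence. The baseline need not be smooth, stationary or mixing, so there is one nuisance parameter per observation. We monitor $\beta=(\varphi,\gamma)$.

We give one procedure whose probability of ever raising a false alarm is at most $\alpha$, whatever the baseline. It uses neither the pre-change parameter nor the law of $W_t$. For its power we assume that $n\ge2$, that $W_t\in[a,b]$ has a Lipschitz density bounded away from zero on $(a,b)$, and that the baseline does not saturate the counts (Definition \ref{def:moderate}). The optimal worst-case delay for a small change $\delta$ in $\varphi$, occurring at a large time of order $T$, is then as follows.
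\begin{itemize}
\item If $|\varphi|<|\gamma|(b-a)$, it has order $\delta^{-2}\log(T/\alpha)$. Knowing the baseline would improve only the constant.
\item If $|\varphi|\ge|\gamma|(b-a)>0$, it is $\delta^{-2/\omega}\log(T/\alpha)$ up to powers of $\log(1/\delta)$. The exponent $\omega$ is given in Definition \ref{def:omega}, and it lies in $(0,1)$ when $|\varphi|>|\gamma|(b-a)$.
\item If $\gamma=0\neq\varphi$, sufficiently small changes can be hidden completely.
\end{itemize}
Our procedure attains the first two rates without being told which applies. The lower bounds use baselines that are i.i.d.\ on each side of the change. Thus arbitrary trends and serial dependence in the environment lead to the same exponent as independent common shocks.

Section \ref{sec:lit} reviews related work. Section \ref{sec:model} defines the model, states the two results that determine the exponent, and treats estimation. Section \ref{sec:scheme} describes the monitoring procedure. Its behavior under the null hypothesis is given in Section \ref{sec:null}, and the matching bounds on the delay in Section \ref{sec:power}. Section \ref{sec:examples} returns to the examples of \cite{LA}. The proofs are in the Appendix.

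\section{Literature Review}\label{sec:lit}
Sequential change detection goes back to Page \cite{Page}. Chu et al.\ \cite{CSW} formulate monitoring with a bound on the overall false alarm probability. Kirch and Kamgaing \cite{KK} develop this approach for estimating functions, including binary autoregressions, and Liu and Andrews \cite{LA} extend it to binomial counts. On the side of optimality, Lai \cite{Lai} gives information bounds for dependent data, and we use his argument with disjoint windows. Yu et al.\ \cite{Yu} study minimax delays for mean changes. Lee and Xie \cite{LX} treat generalized linear models with independent observations and a known pre-change parameter. Stopping when confidence sets cease to intersect is the principle of Shekhar and Ramdas \cite{SR}, and Saha and Ramdas \cite{SaR} give detectors for general composite null classes. We use the principle of \cite{SR}. Our task is to find how small the confidence sets can be when the baseline is unrestricted.

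In the terminology of Cox \cite{Cox}, model (\ref{model}) is both observation driven and parameter driven. For Poisson regression, slopes can be estimated while ignoring a stationary latent process \cite{DDW}. For logistic regression this fails. Dunsmuir and He \cite{DH} obtain consistent estimators for binomial series with a stationary Gaussian latent process and no feedback. Wang and Louis \cite{WL} give a random intercept that exactly rescales the coefficients of a binary logistic model.

In econometrics the underlying question is that of true versus spurious state dependence \cite{Heckman}, and the use of lagged covariates to address it is due to Chamberlain \cite{Cham}. Honor\'e and Lewbel \cite{HL} estimate dynamic binary panel models using a covariate whose support is large relative to the unobservables. The closest identification argument is that of Vytlacil and Yildiz \cite{VY}, who offset the effect of an endogenous binary regressor by shifting a covariate. This idea underlies our first regime, and it requires the shift to fit inside the support. We are not aware of earlier minimax rates when it does not fit, or of earlier delay bounds for (\ref{model}).

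Our weights are related to the complier weights of Abadie \cite{Abadie}, the integration by parts of Stoker \cite{Stoker} and the functional differencing of Bonhomme \cite{Bon}. Harmonic measure is the classical measure of the stability of analytic continuation \cite{Ransford,Tref}, and Polyanskiy and Wu \cite{PW} use complex analysis to find rates for functionals of mixtures. Our lower bound uses interpolation at equilibrium points, as in Walsh \cite{Walsh}.

\section{Binomial autoregressive model with a hidden baseline}\label{sec:model}
Let $\cO_t$ be the $\sigma$-field generated by $X_0,W_1,X_1,\dots,W_t,X_t$, and let $U=\{U_t\}_{t\ge1}$ be any real-valued process. Model (\ref{model}) means that
\begin{itemize}
\item given $U$ and $\cO_{t-1}$, the covariate $W_t$ has a fixed law $H$,
\item given $U$, $\cO_{t-1}$ and $W_t$, the count $X_t$ has the distribution in (\ref{model}).
\end{itemize}
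In particular, every deterministic sequence is an admissible baseline. The following conditions are needed for estimation and power, but not for false alarm control.

\begin{assumption}\label{ass}
(a) $n\ge2$. (b) $H$ is concentrated on $[a,b]$, $a<b$, and on $(a,b)$ it has a Lipschitz density $h$ with $\inf h>0$. Atoms at $a$ and $b$ are allowed.
\end{assumption}

\begin{definition}\label{def:moderate}
\textbf{Moderate baseline}\\
Fix $K>0$. The baseline is moderate if $P(|U_t|\le K,\ |U_{t+1}|\le K\mid\cO_{t-1})\ge1/2$ almost surely for every $t$.
\end{definition}

Every sequence bounded by $K$ is moderate. Some condition of this kind is necessary, since a very large baseline makes all counts equal to $n$. Our procedures do not use $K$.

Throughout, $\beta$ lies in a known compact set $B\subset\R^2$, and $0<\alpha\le1/2$. Positive constants $c,C,\varepsilon_0,\delta_0$ may change from line to line. They may depend on $n,B,H,K$ and on a fixed point $\beta_0=(\varphi_0,\gamma_0)$. They never depend on the baseline, on $\alpha$, on the sample size or on the change time.

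\subsection{Properties of the model}
For a law $G$ of $(X_0,U_1,U_2)$, let $Q_{\beta,G}$ be the resulting law of $(X_0,W_1,X_1,W_2,X_2)$. We compare such laws by the distance
\[
d(Q,Q')=\sup_A|Q(A)-Q'(A)|,\qquad A=\{(X_0,X_1,X_2)=\mathbf x,\ W_1\le w_1,\ W_2\le w_2\}.
\]

The obstacle to learning $\varphi$ is that $X_1$ carries information about $U_2$. We remove this dependence by signed weights. Write $p_x(z)=\binom nx\sigma(z)^x(1-\sigma(z))^{n-x}$, and define the polynomials
\[
L_x(s)=\frac{(n-1)!}{(2n-1)!\binom nx}\prod_{j=x}^{n-1}(j-s)\prod_{k=n-x}^{n-1}(k+s),\qquad x=0,\dots,n.
\]
Fix a smooth probability density $f$ with compact support in $(a,b)$. With $\partial$ denoting differentiation and $\gamma\ne0$, put
\[
q_{x,\gamma}=\frac{L_x(-\gamma^{-1}\partial)f}{h},\qquad
\kappa_\gamma(z)=\int f(w)\,\sigma(z+\gamma w)^n(1-\sigma(z+\gamma w))^n\,dw,
\]
where $q_{x,\gamma}=0$ outside $(a,b)$.

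\begin{lemma}\label{lem:weight}
Under Assumption \ref{ass}(b), let $\gamma\neq0$ and $F(v)=\E_G[\kappa_\gamma(U_1+\varphi X_0)\,\sigma(U_2+v)]$. Then, under $Q_{\beta,G}$, for all $x\in\{0,\dots,n\}$ and $t\in[a,b]$,
\[
\E\left[q_{x,\gamma}(W_1)\mathbf 1\{X_1=x\}\,\frac{\mathbf 1\{a<W_2<t\}}{h(W_2)}\,\frac{X_2}n\right]=\int_a^tF(x\varphi+\gamma w)\,dw .
\]
\end{lemma}

The proof is in Section \ref{app:weight}. The function $F$ is unknown, but it is the same for all $x$. The data therefore show $n+1$ pieces of one increasing curve, lying over the intervals
\[
E_x=x\varphi+\gamma[a,b],\qquad x=0,\dots,n,
\]
and $\varphi$ is the offset between consecutive pieces. Overlapping pieces can be matched directly. Otherwise $F$ has to be continued across a gap, using that it is analytic in the strip $S=\{v\in\mathbb C:|\im v|<\pi\}$.

For a finite union $E$ of nondegenerate compact real intervals, let $\omega_E(v)$ be the probability that planar Brownian motion started at $v$ hits $E$ before leaving $S$. Equivalently, $\omega_E$ is the continuous function that is harmonic on $S\setminus E$, equals $1$ on $E$, and vanishes on $\partial S$ and at infinity.

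\begin{definition}\label{def:omega}
\textbf{Delay exponent}\\
Let $\gamma\ne0$. If $|\varphi|\le|\gamma|(b-a)$, put $\omega(\beta)=1$. Otherwise $E=\bigcup_xE_x$ has $n$ bounded gaps $\Gamma_1,\dots,\Gamma_n$, and we put
\[
\omega(\beta)=\max_{1\le j\le n}\ \min_{v\in\Gamma_j}\ \omega_E(v)\in(0,1).
\]
\end{definition}

The exponent depends only on $n$, $|\varphi|$ and $|\gamma|(b-a)$. If the gaps have length $\ell=|\varphi|-|\gamma|(b-a)>0$, then
\[
\omega(\beta)\le\frac2\pi\arccos\tanh(\ell/4).
\]
To see this, center a gap at $0$ and enlarge $E$ to the two rays outside it. The map $v\mapsto\tanh(\ell/4)/\tanh(v/2)$ sends the resulting domain to the complement of $[-1,1]$, the point $0$ to $\infty$, and $\partial S$ to the interval $|s|\le\tanh(\ell/4)$. The hitting distribution from $\infty$ is the arcsine law, which gives the bound. Hence $1/\omega$ grows at least exponentially in $\ell$.

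The next theorem bounds how far apart two parameters can be when their observable laws are close.

\begin{theorem}\label{thm:stab}
Under Assumption \ref{ass}, let $\beta,\beta^*\in B$, let $G$ be arbitrary, and let $G^*(|U_1|\le K,|U_2|\le K)\ge1/2$. Suppose that $d(Q_{\beta,G},Q_{\beta^*,G^*})\le\varepsilon\le\varepsilon_0$, and write $\Lambda=\log(1/\varepsilon)$.\\
(a) If $\gamma^*\ne0$, then $\|\beta-\beta^*\|\le C\varepsilon^c$. Here $c,C,\varepsilon_0$ also depend on a lower bound for $|\gamma^*|$.\\
(b) If $\gamma_0\ne0$ and $\|\beta^*-\beta_0\|\le\Lambda^{-3}$, then $\|\beta-\beta^*\|\le\varepsilon^{\omega(\beta_0)}\Lambda^C$. If in addition $|\varphi_0|<|\gamma_0|(b-a)$, then $\|\beta-\beta^*\|\le C\varepsilon$.\\
(c) If $U_1=U_2=u^*$ under $G^*$, for a constant $u^*\in[-K,K]$, then $\|\beta-\beta^*\|\le C\varepsilon$.
\end{theorem}

The proof is in Section \ref{app:stab}. The exponent in (b) cannot be improved, because a change in the distribution of the baseline can imitate a change in feedback to this accuracy.

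\begin{proposition}\label{prop:lf}
Let $n\ge1$ and $|\varphi_0|>|\gamma_0|(b-a)$. For $0<\delta\le\delta_0$ there are probability densities $r_0,r_1$ on $\R$, each giving mass at least $0.8$ to $[-K,K]$, with the following property. For all $x\in\{0,\dots,n\}$ and $w\in[a,b]$, the distributions
\[
k_0(y)=\int p_y(u+\varphi_0x+\gamma_0w)\,r_0(u)\,du,\qquad
k_1(y)=\int p_y(u+(\varphi_0+\delta)x+\gamma_0w)\,r_1(u)\,du
\]
have Kullback--Leibler divergence $\mathrm{KL}(k_1\|k_0)\le\delta^{2/\omega(\beta_0)}\log^C(1/\delta)$ if $\gamma_0\ne0$. They are equal if $\gamma_0=0$.
\end{proposition}

The proof is in Section \ref{app:lf}.

\subsection{Parameter estimation}
Call $(X_{2i-2},W_{2i-1},X_{2i-1},W_{2i},X_{2i})$ the $i$th block. A window is a set $I=\{k-L+1,\dots,k\}$ of $L$ consecutive block indices. Let $\hat P_I$ be the empirical law of its blocks and $\hat H_I$ the empirical law of its $2L$ covariates. Let $\hat Q_{\beta,G}$ be $Q_{\beta,G}$ computed with $\hat H_I$ in place of $H$. Define
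\[
d_I(\beta)=\inf_G d(\hat P_I,\hat Q_{\beta,G}),\qquad s_I=\sqrt{\lambda_k/L},\qquad \lambda_k=3\log\frac{2(n+1)k}{\alpha}.
\]
The function $d_I$ is continuous in $\beta$. It is measurable in the data, since $G$ may be restricted to a countable weakly dense set. Let $G_I$ be the average over $i\in I$ of the conditional laws of $(X_{2i-2},U_{2i-1},U_{2i})$ given $\cO_{2i-2}$.

\begin{lemma}\label{lem:conc}
Let $n$, $H$ and the baseline be arbitrary, and let the parameter vary deterministically in time. With probability at least $1-\alpha$, the following hold for every window $I$ on which the parameter has a constant value $\beta^*$.\\
(a) $d_I(\beta^*)\le6s_I$.\\
(b) If $d_I(\beta)<7s_I$, then $d(Q_{\beta,G},Q_{\beta^*,G_I})\le13s_I$ for some $G$.
\end{lemma}

The proof is in Section \ref{app:conc}. Given an even number $m$ of observations without a change, let $\hat\beta$ be a measurable minimizer of $d_I$ over $B$, where $I=\{1,\dots,m/2\}$.

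\begin{theorem}\label{thm:est}
Under Assumption \ref{ass}, let $\beta_0$ be an interior point of $B$ with $\gamma_0\neq0$. Consider all models with a moderate baseline and a parameter satisfying $\|\beta^*-\beta_0\|\le(\log m)^{-3}$. For large $m$:\\
(a) In each of these models, $\|\hat\beta-\beta^*\|\le m^{-\omega(\beta_0)/2}(\log m)^C$ with probability at least $1-1/m$.\\
(b) For every estimator $\tilde\varphi$, one of these models has $|\tilde\varphi-\varphi^*|\ge m^{-\omega(\beta_0)/2}(\log m)^{-C}$ with probability at least $1/4$.
\end{theorem}

The proof is in Section \ref{app:est}.

\section{Sequential change-point detection with a hidden baseline}\label{sec:scheme}
We now allow the parameter to change, and test
\begin{align*}
H_0&:\ \text{the parameter equals an unknown }\beta_0\in B\text{ at all times},\\
H_a&:\ \text{it equals }\beta_0\text{ for }t\le\nu\text{ and }\beta_1=(\varphi_1,\gamma_1)\in B\setminus\{\beta_0\}\text{ for }t>\nu.
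\end{align*}
The baseline is free to move under both hypotheses. After $k$ blocks, we ask whether a single parameter value is compatible with all windows seen so far. The test statistic and the stopping time are
\begin{equation}\label{rule}
M_k=\min_{\beta\in B}\ \max_{I\subset\{1,\dots,k\}}\frac{d_I(\beta)}{s_I},\qquad \tau=2\inf\{k:M_k\ge7\},
\end{equation}
where the maximum is over windows. The scheme is open-ended, and it needs no designated training sample.

\section{Results under the null hypothesis}\label{sec:null}
\begin{theorem}\label{thm:null}
For every $n\ge1$, every covariate law $H$, every $\beta_0\in B$ and every baseline, $P(\tau<\infty)\le\alpha$ under $H_0$.
\end{theorem}

Indeed, Lemma \ref{lem:conc}(a) gives $\sup_kM_k\le6$ with probability at least $1-\alpha$. Because the null hypothesis is so large, it can contain the law of a series that does change. The next result explains why we require $n\ge2$ and $\gamma_0\ne0$.

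\begin{proposition}\label{prop:invisible}
In each of the following cases, the law of the observed series under $H_a$ is also a law under $H_0$. Hence every rule of level $\alpha$ stops with probability at most $\alpha$.\\
(a) $n=1$, the baseline is constant, and $\beta_1=\rho\beta_0$ with $0<\rho<1$.\\
(b) $n\ge1$, $\gamma_0=0\ne\varphi_0$, $\beta_1=(\varphi_0+\delta,0)$ with $0<\delta\le\delta_0$, and the baseline is a suitable moderate one.
\end{proposition}

Part (a) is a consequence of \cite{WL}. The proof is in Section \ref{app:invisible}.

\section{Power analysis of the hypothesis test}\label{sec:power}
Write $\delta=\|\beta_1-\beta_0\|$. We first bound the delay of (\ref{rule}).

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass} and $H_a$, let the baseline be moderate. Then
\[
P(\nu<\tau\le\nu+D)\ge1-\alpha\qquad\text{whenever }D\le\nu,
\]
where $D$ is given as follows.\\
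(a) If $\gamma_0\gamma_1\ne0$, then $D=C\log(\nu/\alpha)$, with $C$ depending also on $\beta_1$.\\
(b) If $\gamma_0\ne0$ and $\delta\le\delta_0$, then
\[
D=\delta^{-2/\omega(\beta_0)}\log^C(1/\delta)\,\log(\nu/\alpha).
\]
If in addition $|\varphi_0|<|\gamma_0|(b-a)$, we can take $D=C\delta^{-2}\log(\nu/\alpha)$.\\
(c) If the baseline equals a constant in $[-K,K]$ on each side of $\nu$, then $D=C\delta^{-2}\log(\nu/\alpha)$ for all $\beta_0\neq\beta_1$ in $B$.
\end{theorem}

The proof is in Section \ref{app:upper}. The lower bound applies to every stopping rule, including randomized rules and rules that know $H$, $K$, $\beta_0$ and $\beta_1$.

\begin{theorem}\label{thm:lower}
Let $H$ be concentrated on $[a,b]$, and let $T,D$ be positive integers. Suppose that a stopping rule $\tau'$ satisfies, for every moderate baseline,
\begin{itemize}
\item $P(\tau'<\infty)\le\alpha$ when the parameter stays at $\beta_0$,
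\item $P(\nu<\tau'\le\nu+D)\ge1/2$ when it changes to $\beta_1$ after any time $\nu\in[T,2T]$.
\end{itemize}
Then
\[
D\ge\tfrac14\min\big\{\sqrt T,\ J^{-1}\log(T/\alpha)\big\},
\]
where $J$ is given as follows.\\
(a) $J=C\delta^2$ for every $\beta_1$. For this, the two conditions need hold only for $U\equiv0$.\\
(b) $J=\delta^{2/\omega(\beta_0)}\log^C(1/\delta)$ if $\gamma_0\ne0$ and $\beta_1=(\varphi_0+\delta,\gamma_0)$ with $0<\delta\le\delta_0$.
\end{theorem}

The proof is in Section \ref{app:lower}. For fixed $\delta$ and $\alpha$, the term $\sqrt T$ and the condition $D\le\nu$ play no role once $T$ is large. The two theorems then give the optimal delays stated in the Introduction. By Theorems \ref{thm:upper}(c) and \ref{thm:lower}(a), protection against arbitrary baselines costs only a constant factor when the intercept is constant.

\section{Application to the settings of Liu and Andrews}\label{sec:examples}
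The simulation model of \cite{LA} has $n=10$, $\varphi=0.1$, $\gamma=0.4$ and a normal covariate clipped to $[0,10]$. It satisfies Assumption \ref{ass} and lies in the first regime. Small changes in its coefficients therefore remain detectable at the parametric rate if any bounded sequence is added to the intercept.

Their mortality model has $n=6$ and no covariate, which corresponds to $\gamma=0$. If the intercept is constant on each side of the change, Theorem \ref{thm:upper}(c) applies with an artificial covariate. If the intercept fluctuates, Proposition \ref{prop:invisible}(b) shows that small feedback changes can escape every valid test. Their procedure is also designed to signal shifts of the intercept, whereas (\ref{rule}) ignores them, so the two answer complementary questions.

Our results concern rates. The threshold in (\ref{rule}) is conservative, and we have not studied its numerical performance. The least favorable baselines are moderate but unbounded, so a uniform bound on the baseline may allow a better exponent in the second regime. Higher autoregressive orders and vector covariates are not treated.

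\section{Appendix}
\subsection{Proof of Lemma \ref{lem:weight}}\label{app:weight}
Let $s_{j,k}=\sigma^j(1-\sigma)^k$. From $\sigma'=\sigma(1-\sigma)$ we get $s_{j,k}'=(j-(j+k)\sigma)s_{j,k}$, and hence
\begin{equation}\label{raise}
(j-\partial)s_{j,k}=(j+k)s_{j+1,k},\qquad (k+\partial)s_{j,k}=(j+k)s_{j,k+1}.
\end{equation}
Start from $p_x=\binom nxs_{x,n-x}$, and apply the first identity $n-x$ times and the second $x$ times. The factors multiply to $(2n-1)!/(n-1)!$, so $L_x(\partial)p_x=s_{n,n}$ for every $x$. Integration by parts gives, for every real $z$,
\[
\int q_{x,\gamma}(w)\,p_x(z+\gamma w)\,dH(w)=\int f(w)\,(L_x(\partial)p_x)(z+\gamma w)\,dw=\kappa_\gamma(z).
\]
Conditionally on $(X_0,U_1,U_2)$, the expectation in the lemma is therefore
\[
\kappa_\gamma(U_1+\varphi X_0)\int_a^t\sigma(U_2+x\varphi+\gamma w)\,dw.
\]
Averaging over $G$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:stab}}\label{app:stab}
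We need two bounds on harmonic measure:
\begin{equation}\label{hm}
\omega_E(v)\le1-|\im v|/\pi,\qquad 1-\omega_E(v)\le C\dist(v,E)^{1/2}.
\end{equation}
The first follows from $E\subset\R$. For the second, take a segment of $E$ of fixed length containing the point nearest to $v$, and rescale it to $[-1,1]$. Then compare $\omega_E$ with $1-\log|z+\sqrt{z^2-1}|/\log R$ on an ellipse $|z+\sqrt{z^2-1}|<R$ that lies in the strip. The constant depends only on a lower bound for the lengths of the intervals of $E$. The next lemma is a form of the two-constants theorem.

\begin{lemma}\label{lem:cont}
Let $\Psi$ be analytic on $S$ with $|\Psi(v)|\le C(\pi-|\im v|)^{-M}$, and let $|\Psi|\le\eta$ on $E$, where $l=\log(1/\eta)\ge2$. Then
\[
|\Psi(v)|\le Cl^M\eta^{\omega_E(v)}\ \text{ if }|\im v|\le1,\qquad
|\Psi^{(j)}(v)|\le C_jl^{M+2j}\eta\ \text{ if }\dist(v,E)\le l^{-2}.
\]
\end{lemma}
\begin{proof}
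On $\{|\im v|<\pi-1/l\}\setminus E$, the function $\log|\Psi|+l\omega_E$ is subharmonic and bounded above. It is at most $0$ on $E$. By (\ref{hm}), it is at most $\log(Cl^M)+1/\pi$ on the two boundary lines. The Phragm\'en--Lindel\"of principle gives the first bound. By (\ref{hm}) again, $|\Psi|\le Cl^M\eta$ within distance $2l^{-2}$ of $E$. Cauchy's estimate gives the second bound.
\end{proof}

Write $Q=Q_{\beta,G}$, $Q^*=Q_{\beta^*,G^*}$ and $\theta=\varphi-\varphi^*$. Suppose that, for each value of $(X_0,X_1,X_2)$, a statistic is the product of a function of $W_1$ and a function of $W_2$, each with supremum and total variation $O(1)$. Then its means under $Q$ and $Q^*$ differ by $O(\varepsilon)$, because such functions are signed mixtures of constants and indicators of half-lines. All statistics below have this form.

\medskip\noindent\emph{Step 1: the covariate coefficient.}
If $X\sim\Bin(n,\sigma(z))$, then $X/n$ has mean $\sigma(z)$ and $X(n-X)/(n(n-1))$ has mean $\sigma'(z)$. By integration by parts, the statistic
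\[
\frac{f'(W_1)}{h(W_1)}\frac{X_1}n+\gamma\frac{f(W_1)}{h(W_1)}\frac{X_1(n-X_1)}{n(n-1)}
\]
has mean $0$ under $Q$. Under $Q^*$ its mean is
\[
(\gamma-\gamma^*)\,\E_{G^*}\!\int f(w)\,\sigma'(U_1+\varphi^*X_0+\gamma^*w)\,dw.
\]
The last expectation is at least $c$, by the condition on $G^*$. Thus $|\gamma-\gamma^*|\le C\varepsilon$.

\medskip\noindent\emph{Step 2: proof of (a).}
Let $F$ and $F^*$ be the functions of Lemma \ref{lem:weight} for $Q$ and $Q^*$. Since $0\le\kappa_\gamma\le1$ and $|\sigma(v)|\le C/(\pi-|\im v|)$, both are analytic on $S$, and their $j$th derivatives are bounded by $C_j(\pi-|\im v|)^{-j-1}$. The condition on $G^*$ gives $F^{*\prime}\ge c$ on any fixed bounded real interval.

For small $\varepsilon$, Step 1 shows that $\gamma$ is bounded away from zero and that $q_{x,\gamma}-q_{x,\gamma^*}=O(\varepsilon)$ uniformly. Apply Lemma \ref{lem:weight} under both laws, and use that $F$ is Lipschitz on $\R$. Uniformly in $x$ and $t$, we get
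\[
\int_a^t\big[F(x\varphi+\gamma^*w)-F^*(x\varphi^*+\gamma^*w)\big]\,dw=O(\varepsilon).
\]
Put $R_x(v)=F(v)-F^*(v-x\theta)$ and $\tilde E_x=x\varphi+\gamma^*[a,b]$. The last display says that
\begin{equation}\label{prim}
P_x(v):=\int_{x\varphi+\gamma^*a}^vR_x(s)\,ds=O(\varepsilon)\qquad\text{for }v\in\tilde E_x.
\end{equation}
A constant multiple of $P_x(v)/\cosh(v/4)$ satisfies Lemma \ref{lem:cont} with $M=1$, $\eta=\varepsilon$ and the set $\tilde E_x$. The harmonic measure of $\tilde E_x$ is bounded below on bounded subsets of $\{|\im v|\le1\}$. Hence, by Cauchy's estimate,
\begin{equation}\label{crude}
|R_x|\le C\varepsilon^{c}\qquad\text{on any fixed bounded real interval.}
\end{equation}
Since $R_1-R_0=F^*-F^*(\cdot-\theta)$ and $F^{*\prime}\ge c$, we obtain $|\theta|\le C\varepsilon^c$.

\medskip\noindent\emph{Step 3: proof of (b) when there are no gaps.}
By (a), both $\beta$ and $\beta^*$ are within $O(\Lambda^{-3})$ of $\beta_0$. If $|\varphi_0|<|\gamma_0|(b-a)$, then $\tilde E_0\cap\tilde E_1$ has length at least $c$. Integrating $R_1-R_0$ over this intersection and using (\ref{prim}) gives $|\theta|\le C\varepsilon$.

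In the remaining cases, let $E_x$ and $E$ be the sets belonging to $\beta_0$. For small $\varepsilon$, every point of $E_x$ is within $\Lambda^{-2}$ of $\tilde E_x$. The second bound of Lemma \ref{lem:cont}, applied to the same function as in Step 2, gives
\begin{equation}\label{fine}
|R_x|+|R_x'|\le\varepsilon\Lambda^C\qquad\text{on }E_x.
\end{equation}
If $|\varphi_0|=|\gamma_0|(b-a)$, evaluate $R_1-R_0$ at the common endpoint of $E_0$ and $E_1$. This gives $|\theta|\le\varepsilon\Lambda^C$.

\medskip\noindent\emph{Step 4: proof of (b) when there are gaps.}
We look for one analytic function that is small on all the $E_x$ at once. We use the fact that all translates of $F^*$ solve the same autonomous differential equation $y'=A(y)$, where $A=F^{*\prime}\circ(F^*)^{-1}$.

Let $V$ be the convex hull of $E$, and let $V_1$ be its real neighborhood of radius $1$. On $F^*(V_1)$ we have $A\ge c$, and the derivatives of $A$ of each fixed order are bounded. By (\ref{crude}), $|F-F^*|\le C\varepsilon^{c_1}$ on $V$ for a constant $c_1>0$. In particular, $F(V)\subset F^*(V_1)$ for small $\varepsilon$. On $E_x$ we have $F=F^*(\cdot-x\theta)+R_x$, so (\ref{fine}) yields
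\begin{equation}\label{ode}
|F'-A(F)|\le\varepsilon\Lambda^C\qquad\text{on }E.
\end{equation}

The function $A(F)$ need not extend to $S$, so we replace it by a Taylor polynomial. Fix an integer $k\ge1/c_1$, and define $A_0=F^{*\prime}$ and $A_{j+1}=A_j'/F^{*\prime}$. Then $A_j=A^{(j)}\circ F^*$ on $V$. By induction, $(F^{*\prime})^{2j}A_j$ is a polynomial in the derivatives of $F^*$. Therefore
\[
\Psi=(F^{*\prime})^{2k}\Big[F'-\sum_{j=0}^k\frac{A_j}{j!}(F-F^*)^j\Big]
\]
is analytic on $S$ and satisfies the growth condition of Lemma \ref{lem:cont} with a constant $M$. By Taylor's theorem and the choice of $k$,
\[
\Psi=(F^{*\prime})^{2k}\,[F'-A(F)]+O(\varepsilon)\qquad\text{on }V.
\]
By (\ref{ode}), $|\Psi|\le\varepsilon\Lambda^C$ on $E$. Choose a gap $\Gamma$ that attains the maximum in Definition \ref{def:omega}, so that $\omega_E\ge\omega(\beta_0)$ throughout $\Gamma$. Lemma \ref{lem:cont} and the last display give
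\[
|F'-A(F)|\le\varepsilon^{\omega(\beta_0)}\Lambda^C\qquad\text{on }\Gamma.
\]
Finally, let $\chi(v)=(F^*)^{-1}(F(v))-v$. Its derivative is $(F'-A(F))/A(F)$, so $\chi$ changes by at most $\varepsilon^{\omega(\beta_0)}\Lambda^C$ across $\Gamma$. By (\ref{fine}), $\chi=-x\theta+O(\varepsilon\Lambda^C)$ on $E_x$. The endpoints of $\Gamma$ belong to consecutive values of $x$. Hence $|\theta|\le\varepsilon^{\omega(\beta_0)}\Lambda^C$, which together with Step 1 proves (b).

\medskip\noindent\emph{Step 5: proof of (c).}
For $j=1,2$, let $\pi_j=\sigma(U_j+\varphi X_{j-1}+\gamma W_j)$ and $\pi_j^*=\sigma(u^*+\varphi^*X_{j-1}+\gamma^*W_j)$. Put
\[
\Delta_j=U_j-u^*+\theta X_{j-1}+(\gamma-\gamma^*)W_j,\qquad e_j=\frac{X_j/n-\pi_j^*}{\pi_j^*(1-\pi_j^*)}.
\]
The statistic
\[
\frac{X_j(X_j-1)}{n(n-1)}-2\pi_j^*\frac{X_j}n+\pi_j^{*2}
\]
has mean $0$ under $Q^*$ and mean $\E(\pi_j-\pi_j^*)^2$ under $Q$. From now on, expectations refer to the model $(\beta,G)$. We have shown that $\E(\pi_j-\pi_j^*)^2=O(\varepsilon)$. It follows that $G(\max_j|U_j|>C_0)=O(\varepsilon)$ for a large constant $C_0$. Replacing $(U_1,U_2)$ by $(0,0)$ on this event changes $Q$ by $O(\varepsilon)$ in total variation. So we may assume that $|U_j|\le C_0$, and then $\E\Delta_j^2=O(\varepsilon)$.

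The conditional variance of $X_1$ given $(X_0,U_1,U_2,W_2)$ is bounded below. Thus $\E\Delta_2^2=O(\varepsilon)$ implies $\theta^2=O(\varepsilon)$, and $Z=\Delta_2-\theta X_1$ satisfies $\E Z^2=O(\varepsilon)$. Given $U_1,U_2$, the covariates and the earlier counts, $e_j$ has mean $\Delta_j+O(\Delta_j^2)$, and $e_1X_1$ has mean $1+O(|\Delta_1|)$. Since $Z$ is a function of $(U_2,W_2)$, the Cauchy--Schwarz inequality gives $\E[e_1Z]=O(\varepsilon)$. Therefore
\[
\E[e_1e_2]=\theta\,\E[e_1X_1]+\E[e_1Z]+O(\varepsilon)=\theta+O(\varepsilon).
\]
The statistic $e_1e_2$ has mean $0$ under $Q^*$, so $\theta=O(\varepsilon)$. Step 1 did not use $\gamma^*\ne0$, and (c) follows. \qed

\subsection{Proof of Proposition \ref{prop:lf}}\label{app:lf}
Let
\[
r_1(u)=\frac{0.9}{2K}\mathbf 1\{|u|\le K\}+\frac{0.1}{8}e^{-|u|/4},\qquad F_1(v)=\int\sigma(u+v)\,r_1(u)\,du,
\]
and let $E_x$ and $E$ be the sets belonging to $\beta_0$.

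\medskip\noindent\emph{Step 1: from analytic functions to densities.}
Let $Y$ be analytic in a neighborhood of the closed strip, real on $\R$, and bounded by $c_0$ on the closed strip. Put
\[
\Phi(v)=\frac{Y(v)}{\cosh(v/4)},\qquad r(u)=\frac{\Phi(-u+i\pi)-\Phi(-u-i\pi)}{2\pi i}.
\]
Then $r$ is real and $|r(u)|\le c_0e^{-|u|/4}$. Integrate $\Phi(s)$ and $\Phi(s)/(e^{s-v}-1)$ around $\partial S$. At $s=-u\pm i\pi$ we have $1/(e^{s-v}-1)=-\sigma(u+v)$, so the residue theorem gives
\[
\int r(u)\,du=0,\qquad \int\sigma(u+v)\,r(u)\,du=\Phi(v).
\]
Fix $c_0=1/800$. Then $|r|\le r_1/10$, so $r_0=r_1+r$ is a density with mass at least $0.81$ on $[-K,K]$.

By (\ref{raise}) with $k=0$, each $p_y$ is a constant plus a linear combination of $\sigma,\sigma',\dots,\sigma^{(n-1)}$. Define
\[
T_x(v)=\cosh(v/4)\,[F_1(v+x\delta)-F_1(v)].
\]
This function is analytic on $S$ and is $O(\delta)$ on compact subsets of $S$. We obtain
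\begin{equation}\label{kern}
\max_y|k_0(y)-k_1(y)|\le C\max_{0\le j<n}\ \sup_{E_x}\big|Y^{(j)}-T_x^{(j)}\big|.
\end{equation}
Also $k_0(y)\ge c$, so $\mathrm{KL}(k_1\|k_0)\le C\max_y|k_0(y)-k_1(y)|^2$. It remains to choose $Y$.

If $\gamma_0=0$, the $E_x$ are distinct points. Take $Y$ to be the polynomial in $\tanh(v/4)$ of degree less than $n(n+1)$ that matches $T_x$ and its first $n-1$ derivatives at $x\varphi_0$, for each $x$. Its coefficients are $O(\delta)$, and $|\tanh(v/4)|\le1$ on the closed strip. Thus $|Y|\le c_0$ for small $\delta$, and $k_0=k_1$. From now on, $\gamma_0\ne0$ and $\omega=\omega(\beta_0)$.

\medskip\noindent\emph{Step 2: the contours.}
The map $v\mapsto\tanh(v/4)$ sends $S$ conformally onto the unit disc. The Green function of $S$ with a real pole $t$ is therefore $g(v,t)=-\log|\tanh((v-t)/4)|$. Since
\[
\Big|\tanh\frac{s+iy}4\Big|^2=\frac{\cosh(s/2)-\cos(y/2)}{\cosh(s/2)+\cos(y/2)},
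\]
$g(v,t)$ decreases in $|\mathrm{Re}\,v-t|$ and in $|\im v|$. The function $\omega_E$ is superharmonic on $S$, harmonic off $E$, and zero at the boundary. By the Riesz decomposition \cite{Ransford},
\[
\omega_E(v)=\int g(v,t)\,d\mu(t)
\]
for a finite positive measure $\mu$ on $E$. This measure has no atoms, because $\omega_E$ is bounded.

It follows that on each vertical line, $\omega_E$ is largest at the real point. Draw a vertical line through a minimizer of $\omega_E$ in each gap. By Definition \ref{def:omega}, $\omega_E\le\omega$ on all these lines. They therefore split $\{\omega_E>\omega\}$ into disjoint open sets $\Omega_x\supset E_x$. Each $\partial\Omega_x$ lies in the level set $\{\omega_E=\omega\}$, which is a compact subset of $S\setminus E$, and consists of finitely many analytic arcs. These contours do not depend on $\delta$.

\medskip\noindent\emph{Step 3: the interpolation points.}
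For a large integer $N$, put $\lambda=N/\mu(E)$. Choose $t_1,\dots,t_N\in E$ with $\lambda\mu((-\infty,t_k])=k$, and let
\[
\Pi(v)=\prod_{k=1}^N\tanh\frac{v-t_k}4.
\]
Then $|\Pi|\le1$ on the closed strip. The counting measure of the $t_k$ and the measure $\lambda\mu$ differ by at most $2$ on every interval. The superlevel sets of $t\mapsto g(v,t)$ are intervals, so integration over the levels gives
\[
\big|\log|\Pi(v)|+\lambda\omega_E(v)\big|\le2\max_{t\in E}g(v,t)\le C+2\log^+\frac1{\dist(v,E)},\qquad v\in S\setminus E.
\]
Consequently,
\begin{equation}\label{blaschke}
|\Pi|\ge ce^{-\lambda\omega}\ \text{ on }\bigcup_x\partial\Omega_x,\qquad
|\Pi(v)|\le CN^4e^{-\lambda}\ \text{ if }\dist(v,E)\le N^{-2}.
\end{equation}
For the second bound, use (\ref{hm}) at distance exactly $N^{-2}$ from $E$, and then the maximum principle.

\medskip\noindent\emph{Step 4: the approximation.}
Define
\[
Y(v)=\sum_{x=0}^n\frac1{2\pi i}\oint_{\partial\Omega_x}T_x(s)\,\frac{\Pi(s)-\Pi(v)}{(s-v)\,\Pi(s)}\,ds .
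\]
The singularity at $s=v$ is removable, so $Y$ is analytic for $|\im v|<2\pi$. By symmetry it is real on $\R$. On $\partial S$, and at points of $S$ with large $|\mathrm{Re}\,v|$, the distance to the contours is bounded below. There (\ref{blaschke}) gives $|Y|\le C_1\delta e^{\lambda\omega}$. By the maximum principle, this holds on the whole closed strip. Let $N$ be the largest integer with $C_1\delta e^{\lambda\omega}\le c_0$. Then Step 1 applies, $N$ has order $\log(1/\delta)$, and $e^{-\lambda}\le C\delta^{1/\omega}$.

For $v\in\Omega_x$, Cauchy's formula gives
\[
Y(v)-T_x(v)=-\Pi(v)\sum_{x'=0}^n\frac1{2\pi i}\oint_{\partial\Omega_{x'}}\frac{T_{x'}(s)}{(s-v)\,\Pi(s)}\,ds .
\]
Within distance $N^{-2}$ of $E_x$, (\ref{blaschke}) bounds the right side by $CN^4e^{-\lambda}\delta e^{\lambda\omega}\le CN^4\delta^{1/\omega}$. By Cauchy's estimate, the right side of (\ref{kern}) is at most $CN^{2n+2}\delta^{1/\omega}$. Squaring completes the proof. \qed

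\subsection{Proof of Lemma \ref{lem:conc}}\label{app:conc}
Fix a window $I$ of length $L$ ending at $k$, on which the parameter equals $\beta^*$. The average of the conditional laws of its blocks, each given the past, is $\bar Q=Q_{\beta^*,G_I}$. For each fixed event $A$, the Azuma--Hoeffding inequality gives
\[
P\big(|\hat P_I(A)-\bar Q(A)|>s_I\big)\le2e^{-2\lambda_k}.
\]
Consider the open and closed left half-lines ending at the $j/L$-quantiles of $H$, $1\le j<L$, together with $\emptyset$ and $\R$. These are at most $2L$ sets. Every half-line $(-\infty,w]$ lies between two of them whose $H$-measures differ by at most $1/L$. Both covariates have law $H$ under $\bar Q$. A union bound therefore gives $d(\hat P_I,\bar Q)\le s_I+2/L$, except with probability $8(n+1)^3L^2e^{-2\lambda_k}$. Since $\lambda_k\ge2$ and $d\le1$, this implies $d(\hat P_I,\bar Q)\le2s_I$.

By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the distribution functions of $\hat H_I$ and $H$ differ by at most $s_I$, except with probability $2e^{-4\lambda_k}$. Each function $w\mapsto p_x(z+\gamma w)\mathbf 1\{w\le t\}$ takes values in $[0,1]$, and its superlevel sets are intervals. Its integrals under $\hat H_I$ and $H$ then differ by at most $2s_I$. The probabilities that define $d$ are mixtures of products of two such integrals. Hence $d(\hat Q_{\beta,G},Q_{\beta,G})\le4s_I$ for all $\beta$ and $G$.

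Claims (a) and (b) follow by the triangle inequality. At most $k$ windows end at $k$, so the total failure probability is at most $\sum_k10(n+1)^3k^3e^{-2\lambda_k}\le\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}
For (a), use Lemma \ref{lem:conc} with $\alpha=1/m$. On its event, $d_I(\hat\beta)\le6s_I$. The law $G_I$ satisfies the condition on $G^*$ in Theorem \ref{thm:stab}, because the baseline is moderate. Apply part (b) of that theorem with $\varepsilon=13s_I$, which has order $\sqrt{(\log m)/m}$.

For (b), compare $\beta_0$ with $(\varphi_0+\delta,\gamma_0)$, where $\delta=2m^{-\omega(\beta_0)/2}(\log m)^{-C}$ and $C$ is large. Take $X_0=0$. If $\omega(\beta_0)<1$, give the two models i.i.d.\ baselines with the densities $r_0$ and $r_1$ of Proposition \ref{prop:lf}. These are moderate because $0.8^2>1/2$. If $\omega(\beta_0)=1$, take $U\equiv0$ in both, so that the divergence per step is $O(\delta^2)$. In either case, the chain rule bounds the divergence between the two laws of the sample by $1/2$ for large $m$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimator therefore errs by at least $\delta/2$ with probability at least $1/4$ under one of them. \qed

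\subsection{Proof of Proposition \ref{prop:invisible}}\label{app:invisible}
For $0<\rho<1$, Wang and Louis \cite{WL} show that a variable $\xi$ with density $\sin(\rho\pi)/[2\pi(\cosh(\rho z)+\cos(\rho\pi))]$ satisfies $\E\sigma(v+\xi)=\sigma(\rho v)$ for all real $v$. Let $u$ be the constant baseline in (a). Keep the parameter at $\beta_0$, and put $U_t=u$ for $t\le\nu$ and $U_t=u/\rho+\xi_t$ for $t>\nu$, with independent copies $\xi_t$. This reproduces the law of the series with the change.

For (b), take independent $U_t$ with density $r_0$ up to time $\nu$ and density $r_1$ afterwards. By Proposition \ref{prop:lf}, all transition probabilities equal those of the model that keeps $\beta_0$ and $r_0$ forever. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Choose $\varepsilon\le\varepsilon_0$ so that Theorem \ref{thm:stab} gives $\|\beta-\beta^*\|<\delta/2$ for both $\beta^*=\beta_0$ and $\beta^*=\beta_1$. In case (a), a constant $\varepsilon$ suffices. For the first claim of (b), take $\varepsilon=\delta^{1/\omega(\beta_0)}\log^{-C'}(1/\delta)$ with $C'$ large. For the second claim of (b) and for (c), take $\varepsilon=c\delta$. In (b), the requirement $\delta\le\Lambda^{-3}$ holds once $\delta$ is small.

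Put $L=\lceil169\lambda_\nu/\varepsilon^2\rceil$. With suitable constants in $D$, we have $2L+1\le D\le\nu$. Let $I_0$ consist of the $L$ blocks ending at $\lfloor\nu/2\rfloor$, and $I_1$ of the $L$ blocks ending at $k=\lceil\nu/2\rceil+L\le\nu$. The parameter equals $\beta_j$ on $I_j$, and $13s_{I_j}\le\varepsilon$. Each $G_{I_j}$ satisfies the relevant condition on $G^*$.

Work on the event of Lemma \ref{lem:conc}. Part (a) of that lemma gives $\tau>\nu$. If $M_k<7$, some $\beta$ has $d_{I_j}(\beta)<7s_{I_j}$ for $j=0,1$. By part (b) of the lemma and the choice of $\varepsilon$, this $\beta$ is at distance less than $\delta/2$ from both $\beta_0$ and $\beta_1$, which is impossible. Hence $\tau\le2k\le\nu+D$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Take $X_0=0$. For (a), and for (b) when $\omega(\beta_0)=1$, let $U\equiv0$. For (b) when $\omega(\beta_0)<1$, let the $U_t$ be independent, with density $r_0$ before the change and $r_1$ after it. Write $P_\nu$ for the law of the observations with a change after $\nu$, and $P_\infty$ for the law without a change. The two laws agree up to time $\nu$, and each later step has conditional divergence at most $J$.

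The events $A_\nu=\{\nu<\tau'\le\nu+D\}$, for $\nu=T,T+D,T+2D,\dots$ up to $2T$, are disjoint, and there are at least $T/D$ of them. One of them has $P_\infty(A_\nu)\le\alpha D/T$, while $P_\nu(A_\nu)\ge1/2$. The chain rule and the data processing inequality give
\[
DJ\ge P_\nu(A_\nu)\log\frac1{P_\infty(A_\nu)}-\log2\ge\frac12\log\frac T{4\alpha D}.
\]
If $D\le\sqrt T/4$, the right side is at least $\frac14\log(T/\alpha)$. This proves the theorem. \qed

\end{document}
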